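# A One-Nat Law for Semi-Nonparametric Indirect Inference in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semi-nonparametric indirect inference estimator of Blasques (2011) places no upper limit on the growth of its sieves. This paper finds the worst-case cost of that freedom under the best possible use of common random numbers. The data are a positive Markov chain $q$ on a finite alphabet, and the parameters are finite hidden Markov models. A fixed number $S$ of paths of length $T$ is simulated, one latent transition at a time, after a burn-in that diverges and is $o(T)$.

Let $p$ be another positive chain, at relative entropy rate $d(q\|p)$. If $d(q\|p)<1-e^{-\rho}$, there are sieves of at most $e^{\rho ST}$ points on which every such simulator fails: with probability tending to one, a model with output law $p$ exactly matches all auxiliary statistics of a given finite order. If $d(q\|p)>1-e^{-\rho}$, a single simulator excludes $p$ on all sieves of that size. For unrestricted sieves the threshold is therefore one nat per observation, for every fixed $S$. Below it, if $S=1$ and the simulator does not use the data, a wrong model in a suitable sieve reproduces the entire observed sample.

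## 1 Introduction

Indirect inference (Gourieroux et al. 1993, Smith 1993) selects the parameter whose simulated data most resemble the observed data. The random seeds are drawn once and reused at every parameter value. On a large parameter space, the search can therefore fit the seeds as well as the data.

Sieve estimators normally control overfitting through a bound on the growth of the sieves; see Chen (2007). Blasques (2011) argues that the *Semi-NonParametric Indirect Inference* (SNPII) estimator does not in principle need one, because its auxiliary statistics converge at rate $\sqrt T$ at every parameter. The theorems there rest on uniform convergence or equicontinuity of the simulated statistics (Assumptions 9 and 13 of that paper). These are properties of the simulator, and a model can be simulated in many ways. This leaves open whether a well-chosen simulator can always make a growth bound unnecessary.

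Existing theory mostly takes the simulator as given. Duffie and Singleton (1993) and Santos (2010) give sufficient conditions for consistency in parametric dynamic models. Forneron (2023) does so for mixture sieves, under contraction conditions and a restriction on the sieve dimension. In policy search, Ng and Jordan (2000) show that a badly chosen simulator can destroy uniform convergence; see also Jain and Varaiya (2006) and Bartlett and Tewari (2007). Optimality results for common random numbers, such as Glasserman and Yao (1992) and Sixta and Rosenthal (2026), concern the coupling of two systems. None of these works determines which wrong laws remain minimizers when the simulator is chosen optimally for a whole sieve.

This paper answers that question for hidden Markov models and for all simulators that generate latent states sequentially. On worst-case sieves of $e^{\rho ST}$ points, the Markov laws that cannot be excluded fill a relative entropy ball of radius

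$$1-e^{-\rho},$$

up to its boundary. The radius is positive for every $\rho>0$, so no sequential simulator removes the need for a growth bound. It never exceeds one, so the best simulator retains some power even on unrestricted sieves.

For example, let the data be tosses of a fair coin, and fix any heads probability between $0.04$ and $0.96$. Once the sieve contains all hidden Markov models with $CT$ states, for a suitable constant $C$, a model of independent tosses with that probability attains a criterion value of zero with probability tending to one. This holds for auxiliary statistics of any fixed order and for every sequential simulator.

The proofs borrow three ideas. Lemma 1 is a many-period form of the Fréchet bound, related to the optimality of stepwise quantile couplings in Rüschendorf (1985). Lemma 2 adapts the rate-distortion theorem for the exponential distribution of Verdú (1996). Proposition 1 uses the residual distribution familiar from rejection sampling and speculative decoding (Leviathan et al. 2023). All three statements are proved in Appendix A.

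We use the following notation. Logarithms are natural, and $w_{1:t}$ denotes the first $t$ letters of a word $w$. If $R$ is a law on sequences, $R(w)$ is the probability of the prefix $w$. For $u\in[0,1]^N$ we write $[0,u]=\prod_i[0,u_i]$, and vol denotes Lebesgue measure. Probabilities involving uncountably many parameters are outer probabilities.

## 2 Preliminary Considerations

Let $\mathcal X$ be a finite alphabet with at least two letters, and let $\mathcal M$ be the set of stochastic matrices on $\mathcal X$ with positive entries. For $p\in\mathcal M$, let $\pi_p$ be the invariant distribution and $\mathrm D_p$ the law of the stationary chain. We write $\mathrm D_p(w\mid a)$ for the probability that the word $w$ follows the letter $a$.

**Assumption 1.** *The observed sample $\mathbf x=(x_1,\dots,x_T)$ is an initial segment of a sequence with law $\mathrm D_q$, for a fixed $q\in\mathcal M$.*

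The relative entropy rate and the entropy rate are

$$d(q\|p)=\sum_{a,a'}\pi_q(a)q(a,a')\log\frac{q(a,a')}{p(a,a')},\qquad H(q)=-\sum_{a,a'}\pi_q(a)q(a,a')\log q(a,a').$$

A parameter $\theta\in\Theta$ consists of a finite set of latent states, an initial state $z_0$, a transition matrix $K_\theta$, and an output map $h_\theta$ into $\mathcal X$. Let $\Theta(p)$ be the set of parameters whose output $h_\theta(z_1),h_\theta(z_2),\dots$ has law exactly $\mathrm D_p$. Fix a true parameter $\theta_0\in\Theta(q)$.

A simulated path runs for $n=b+T$ steps, and the first $b$ outputs are discarded.

**Assumption 2.** *The number $S\ge1$ of simulated paths is fixed. The burn-in $b=b_T$ satisfies $b\to\infty$ and $b/T\to0$.*

**Definition 1.** (Sequential Simulator) *Let $\xi_i^s$, $s\le S$, $i\le n$, be independent seeds with values in arbitrary measurable spaces, independent of $\mathbf x$. A sequential simulator produces latent states*

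$$z_i^s(\theta)=G_i^s(\theta,\mathbf x,\xi_1^s,\dots,\xi_i^s),$$

*measurably for each $\theta$, so that the conditional law of $z_i^s(\theta)$ given $(\mathbf x,\xi_1^s,\dots,\xi_{i-1}^s)$ is $K_\theta(z_{i-1}^s(\theta),\cdot)$. The simulator is blind if the maps $G_i^s$ do not depend on $\mathbf x$. The simulated samples are*

$$\tilde{\mathbf x}^s(\theta)=\big(h_\theta(z^s_{b+t}(\theta))\big)_{t=1}^T.$$

Every recursion $z_i=g(\theta,z_{i-1},\xi_i)$ with the correct transition law is a blind sequential simulator. The definition also allows unlimited memory, arbitrary dependence on $\theta$, and maps designed for a particular sample size and sieve.

## 3 The SNPII Estimator

Let $\beta$ be an auxiliary statistic, possibly with infinitely many coordinates. Let $\mu$ be a divergence, so that $\mu\ge0$ with equality exactly when its arguments agree. Both may depend on $T$. The SNPII criterion is

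$$Q_{T,S}(\theta)=\mu\Big(\beta(\mathbf x),\ \frac1S\sum_{s=1}^S\beta\big(\tilde{\mathbf x}^s(\theta)\big)\Big).$$

An *exact* SNPII estimator is any minimizer over a sieve $\Theta_T\subset\Theta$. An *approximate* one comes within $O_p(\eta_T)$ of the infimum.

For $k\ge2$, the *signature* $\phi_k(w)$ of a word lists its first $k$ letters, its last $k$ letters, and the number of occurrences of each word of length $k$. A word shorter than $k$ is its own signature. We say that $\beta$ has *order $k$* if it is a function of $\phi_k$. This covers sample moments, least-squares autoregressions and empirical characteristic functions that involve at most $k-1$ lags.

## 4 Inconsistency

On $\Theta(p)$, the distribution of every simulated statistic is the same at all parameters. Sample frequencies, for instance, are $\sqrt T$-consistent with identical constants. The first theorem shows that this does not protect the estimator.

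**Theorem 1.** (Exact Fit by a Wrong Law) *Let Assumptions 1 and 2 hold. Let $k\ge2$, $\rho\in(0,\infty)$ and $p\in\mathcal M$ satisfy $d(q\|p)<1-e^{-\rho}$. There is a constant $C$ and, for all large $T$, a set $A_T\subset\Theta(p)$ of at most $e^{\rho ST}$ models, each with at most $CT$ states, such that*

$$\mathbb P\Big(\exists\,\theta\in A_T:\ \phi_k\big(\tilde{\mathbf x}^s(\theta)\big)=\phi_k(\mathbf x)\ \text{ for all } s\le S\Big)\to1,$$

*uniformly over all sequential simulators.*

The sets $A_T$ are chosen before the simulator and the data. For $p\neq q$, no sequential simulator can therefore make pair frequencies converge uniformly on these sets, as Assumption 9 of Blasques (2011) requires. The next result shows that the failure need not depend on how ties are broken.

**Corollary 1.** (Inconsistency of SNPII Estimator) *Let the conditions of Theorem 1 hold, with $\beta$ of order $k$.*

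*(i) On any sieves containing $A_T$, and for every sequential simulator, some exact minimizer lies in $\Theta(p)$ with probability tending to one.*

*(ii) Suppose one coordinate of $\beta$ is the frequency of a fixed letter. Given any countable subset of $\Theta$, there are nested finite sieves whose union contains it and which satisfy $\theta_0\in\Theta_T$ and $|\Theta_T|\le e^{\rho ST}$ for large $T$. On these sieves, for every sequential simulator, all exact minimizers lie in $\Theta(p)$ with probability tending to one.*

For statistics of unrestricted order, a wrong model still fits at least as well as the truth, in distribution.

**Theorem 2.** (Arbitrary Auxiliary Statistics) *Let Assumptions 1 and 2 hold, and let $\rho\in(0,\infty)$ and $p\in\mathcal M$ satisfy $d(q\|p)<1-e^{-\rho}$. There are numbers $\epsilon_T\to0$ and, for all large $T$, sets $A'_T\subset\Theta(p)$ with $|A'_T|\le e^{\rho ST}$ such that, for every sequential simulator and every $B\subset(\mathcal X^T)^{S+1}$,*

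$$\mathbb P\Big(\exists\,\theta\in A'_T:\ \big(\mathbf x,\tilde{\mathbf x}^1(\theta),\dots,\tilde{\mathbf x}^S(\theta)\big)\in B\Big)\ \ge\ \mathrm D_q^{\otimes(S+1)}(B)-\epsilon_T .$$

*In particular, for all $\beta$, $\mu$ and $c\ge0$,*

$$\mathbb P\Big(\min_{\theta\in A'_T}Q_{T,S}(\theta)\le c\Big)\ \ge\ \mathbb P\big(Q_{T,S}(\theta_0)\le c\big)-\epsilon_T.$$

Thus, whenever $Q_{T,S}(\theta_0)=O_p(\eta_T)$ and $\Theta_T\supset A'_T$, some approximate SNPII estimator takes all its values in $\Theta(p)$.

The models behind both theorems toss one latent coin per step and imitate the data for as long as all the coins succeed. A model with success probabilities $u_1,\dots,u_n$ corresponds to the box $[0,u]$. To keep the output law equal to $\mathrm D_p$, the box must have volume at most about $e^{-Td(q\|p)}$. No sequential simulator can make the probability that some model succeeds smaller than the volume of the union of the boxes. The threshold then comes from covering most of the unit cube by $e^{\rho T}$ small boxes.

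## 5 An Optimal Simulator

Let $\nu(w)$ be the empirical distribution of the $T-1$ consecutive pairs in $w\in\mathcal X^T$. Let $P_\theta(\nu)$ be the probability that one sample simulated at $\theta$ has pair distribution $\nu$. The following bound applies to all parameters, whether or not their output is Markov. The case $\rho=\infty$ places no restriction on the sieves.

**Theorem 3.** (Optimal Simulator) *Let Assumption 2 hold. There is a blind sequential simulator such that, for every $\rho\in(0,\infty]$ and all deterministic sieves with $\log|\Theta_T|\le\rho ST$,*

$$\sup_{\theta\in\Theta_T}\ \frac1{ST}\sum_{s=1}^S\log\frac1{P_\theta\big(\nu(\tilde{\mathbf x}^s(\theta))\big)}\ \le\ 1-e^{-\rho}+o_p(1).$$

**Corollary 2.** (Sharpness) *Let Assumptions 1 and 2 hold. Use the simulator and any sieves as in Theorem 3, with $\beta=\nu$ and $\mu$ the Euclidean distance. If $p\in\mathcal M$ satisfies $d(q\|p)>1-e^{-\rho}$, there is $c>0$ such that*

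$$\mathbb P\big(Q_{T,S}(\theta)\ge c\ \text{ for all }\theta\in\Theta_T\cap\Theta(p)\big)\to1.$$

Since $Q_{T,S}(\theta_0)\to0$ in probability for this criterion, the threshold in Theorems 1 and 2 cannot be raised. For an arbitrary simulator, a union bound gives Theorem 3 with $\rho$ in place of $1-e^{-\rho}$. The difference between these two numbers is the most that common random numbers can be guaranteed to gain over that bound.

## 6 Reproduction of the Sample

On larger sieves, a wrong model can return the observed sample letter for letter. Its criterion value is then zero for all auxiliary statistics and all divergences at once.

**Theorem 4.** (Exact Reproduction) *Let Assumptions 1 and 2 hold and let $p\in\mathcal M$. For $A\subset\Theta$, let $\mathcal R(A)$ be the event that some $\theta\in A$ has $\tilde{\mathbf x}^s(\theta)=\mathbf x$ for all $s\le S$.*

*(i) Let $S=1$. If $d(q\|p)<1$, there are finite sets $A_T\subset\Theta(p)$ with $\mathbb P(\mathcal R(A_T))\to1$ uniformly over blind sequential simulators. If $d(q\|p)>1$, some blind sequential simulator has $\mathbb P(\mathcal R(\Theta(p)))\to0$.*

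*(ii) Let $S\ge1$. If $H(q)+d(q\|p)<1$, there are finite sets $A_T\subset\Theta(p)$ with $\mathbb P(\mathcal R(A_T))\to1$ uniformly over all sequential simulators. If $H(q)+d(q\|p)>1$, some sequential simulator, which uses the data, has $\mathbb P(\mathcal R(\Theta(p)))\to0$.*

## 7 Final Remarks

The lower bounds concern simulation-based criteria on worst-case sieves. The matrix $q$ itself is easy to estimate directly, and particular large sieves may behave well. The results do not contradict theorems that assume uniform convergence. They show that this assumption cannot in general be secured by the choice of a sequential simulator.

The members of $\Theta(p)$ are observationally equivalent, and Definition 1 requires their latent states to be simulated. The lower bounds do not depend on this lack of identification. Regard the letters as integers and replace each output $h_\theta(z)$ by $h_\theta(z)+\zeta_{\theta,z}$, with distinct small numbers $\zeta_{\theta,z}$. Our finite families become fully observed Markov chains with distinct laws. A criterion that is continuous in the simulated observations changes by less than any prescribed $\eta_T>0$ if the perturbations are small enough. The lower bounds then apply to approximate minimizers.

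We do not treat the boundary cases of the thresholds, or a number of paths that grows with $T$. For exact reproduction with $S\ge2$ and blind simulators, the range $d(q\|p)<1\le H(q)+d(q\|p)$ remains open.

## A Propositions, Lemmas and Definitions

**Lemma 1.** (Union of Boxes) *Let $\mathcal G_0\subset\dots\subset\mathcal G_N$ be $\sigma$-algebras and $\mathbb A$ a finite set. For each $\alpha\in\mathbb A$, let $u(\alpha)\in[0,1]^N$ be deterministic, and let $\Omega=E_0(\alpha)\supset\dots\supset E_N(\alpha)$ be events with $E_i(\alpha)\in\mathcal G_i$. Suppose that*

$$\mathbb P(E_i(\alpha)\mid\mathcal G_{i-1})\ge u_i(\alpha)\quad\text{on }E_{i-1}(\alpha).$$

*Then*

$$\mathbb P\Big(\bigcup_\alpha E_N(\alpha)\Big)\ge\operatorname{vol}\Big(\bigcup_\alpha[0,u(\alpha)]\Big).$$

*Proof.* Let $B_i\subset[0,1]^{N-i}$ be the union of the boxes $\prod_{j>i}[0,u_j(\alpha)]$ over those $\alpha$ for which $E_i(\alpha)$ occurs. Put $V_i=\operatorname{vol}(B_i)$, with $V_N$ read as the indicator of $\bigcup_\alpha E_N(\alpha)$.

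Fix $y\in[0,1]^{N-i}$. Let $\mathbb A_y$ be the set of $\alpha$ such that $E_{i-1}(\alpha)$ occurs and $y\in\prod_{j>i}[0,u_j(\alpha)]$. This set is $\mathcal G_{i-1}$-measurable. The section of $B_{i-1}$ over $y$ has length $\max_{\alpha\in\mathbb A_y}u_i(\alpha)$, read as zero if $\mathbb A_y$ is empty. By hypothesis, $\mathbb P(y\in B_i\mid\mathcal G_{i-1})$ is at least this maximum. Integrating over $y$ gives $\mathbb E V_i\ge\mathbb E V_{i-1}$, and hence $\mathbb E V_N\ge V_0$. □

**Lemma 2.** (Covering the Cube) *Let $\rho<\infty$ and $0<r<1-e^{-\rho}$. There are $\rho'\in(0,\rho)$ and a function $\varepsilon$, with $\varepsilon(\kappa)\to0$ as $\kappa\to\infty$, such that the following holds. For all $N\ge1$ and $\kappa>0$ there is a set $\mathcal U_N(\kappa)\subset(0,1]^N$ of at most $e^{\rho'N}$ points satisfying*

$$u_1\cdots u_i\le e^{\kappa-ri}\quad\text{for all }u\in\mathcal U_N(\kappa),\ i\le N,\tag{1}$$

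*and whose boxes cover a volume of at least $1-\varepsilon(\kappa)$.*

*Proof.* Choose $\delta\in(e^{-\rho},1-r)$. Then choose $r'\in(r,1-\delta)$ and $\rho'',\rho'$ with $\log(1/\delta)<\rho''<\rho'<\rho$.

Let $Y,Z\in[0,\infty)^M$ be independent vectors with independent coordinates. Each $Z_i$ is standard exponential. Each $Y_i$ is zero with probability $\delta$ and otherwise standard exponential. Then $X=Y+\delta Z$ has independent standard exponential coordinates, because their Laplace transform is

$$\Big(\delta+\frac{1-\delta}{1+t}\Big)\frac1{1+\delta t}=\frac1{1+t}.$$

The density of $(Y,X)$ with respect to the product of its marginals is

$$\Lambda(y,x)=\delta^{-M}\exp\Big(\sum_ix_i-\sum_i\frac{x_i-y_i}{\delta}\Big)\mathbf 1\{y\le x\}.$$

By the law of large numbers, the set

$$F=\Big\{(y,x):\ y\le x,\ \ \sum_iy_i\ge r'M,\ \ \Lambda(y,x)\le e^{\rho''M}\Big\}$$

contains $(Y,X)$ with probability tending to one as $M\to\infty$. If $Y'$ is a copy of $Y$ independent of $X$, the bound on $\Lambda$ gives

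$$\mathbb P\big((Y',X)\in F\mid X\big)\ge e^{-\rho''M}\,\mathbb P\big((Y,X)\in F\mid X\big).$$

Among $\lfloor e^{\rho'M}\rfloor-1$ independent copies, at least one therefore satisfies $(Y',X)\in F$ with probability tending to one. Fix a large $M$ and a realization of the copies for which this probability, over $X$, exceeds $r/r'$. Adding the zero vector gives a set $\mathcal C$ of at most $e^{\rho'M}$ codewords such that

$$\Gamma=\max\Big\{\sum_iy_i:\ y\in\mathcal C,\ y\le X\Big\}\quad\text{satisfies}\quad\mathbb E\,\Gamma>rM.$$

Form all vectors $y\in[0,\infty)^N$ that consist of $\lfloor N/M\rfloor$ codewords followed by zeros. Let $\mathcal U_N(\kappa)$ contain those vectors $(e^{-y_i})_{i\le N}$ that satisfy (1).

To bound the covered volume, take independent uniform variables $U_1,U_2,\dots$. In each block of $M$ coordinates, choose a codeword attaining $\Gamma$ for $X_i=-\log U_i$. The resulting vector $u$ satisfies $(U_1,\dots,U_N)\in[0,u]$. It satisfies (1) whenever $W\le\kappa$, where

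$$W=\sup_{j\ge0}\big\{rM(j+1)-\Gamma_1-\dots-\Gamma_j\big\}$$

and the $\Gamma_j$ are the successive block maxima. The strong law makes $W$ finite almost surely. Take $\varepsilon(\kappa)=\mathbb P(W>\kappa)$. □

For the rest of this appendix, fix $p\in\mathcal M$ and numbers $r,\rho$ as in Lemma 2. Let Assumption 2 hold, take $T$ large, and put

$$\ell=\Big\lfloor\frac{b-1}{S+1}\Big\rfloor,\qquad\kappa=\frac{r\ell}2,\qquad\mathbb A=\big(\mathcal U_\ell(\kappa)\times\mathcal U_{\ell+T}(\kappa)\big)^S.$$

Then $\kappa\to\infty$, and

$$\log|\mathbb A|\le\rho'S(T+2\ell)=\rho'ST+o(T).\tag{2}$$

Write an element of $\mathbb A$ as $\alpha=(g^j,u^j)_{j\le S}$, and set $\sigma_t^j=u_1^j\cdots u_{\ell+t}^j$. By (1),

$$g_1^j\cdots g_\ell^j\le e^{-\kappa},\qquad\sigma_t^j\le e^{-\kappa-rt}.\tag{3}$$

**Definition 2.** (Affordable Law) *A law $R$ on $\mathcal X^T$ is affordable if*

$$R(w)\le e^{\kappa+rt}\,\mathrm D_p(w\mid a)\quad\text{for all }t\le T,\ w\in\mathcal X^t,\ a\in\mathcal X.$$

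**Definition 3.** (Drafting Model) *For $\alpha\in\mathbb A$ and an affordable $R$, the model $\theta(\alpha,R)$ runs as follows.*

1. *At steps $1,\dots,b$ it outputs a stationary chain with matrix $p$, independently of the draft and the coins below. Let $a$ be the output at step $b$.*
2. *At step $1$ it draws a draft $v\in\mathcal X^T$ from $R$.*
3. *At steps $2,\dots,1+S\ell$ it runs $S$ consecutive trials. Trial $j$ tosses one coin per step, with success probabilities $g_1^j,\dots,g_\ell^j$, and is passed if all succeed. Let $J$ be the first trial passed, with $J=S$ if none is.*
4. *At steps $b-\ell+1,\dots,b+T$ it tosses the main coins, one per step, with success probabilities $u_1^J,\dots,u_{\ell+T}^J$.*
5. *At step $b+t$ it outputs $v_t$ if all main coins so far, including the current one, have succeeded. Otherwise, let $w$ be the outputs at steps $b+1,\dots,b+t-1$. It then outputs $y$ with probability proportional to*
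$$\mathrm D_p(wy\mid a)-\sigma_t^JR(wy).\tag{4}$$
6. *After step $n$ its output continues as a chain with matrix $p$.*

*In the lazy version, item 2 is omitted. While all main coins succeed, the next letter $y$ is drawn with probability $R(wy)/R(w)$. Transitions after histories of probability zero are arbitrary.*

A state consisting of a clock stopped at $n$, the history up to that clock, and the last output makes this a finite, time-homogeneous hidden Markov model. We say that the model *survives* on a path if all its main coins succeed. On survival, the simulated sample equals the draft. In the lazy version it lies in the support of $R$.

**Proposition 1.** (Output Law) *Both versions of $\theta(\alpha,R)$ belong to $\Theta(p)$.*

*Proof.* The weights (4) are nonnegative by (3) and affordability. Condition on $J$ and on the first $b$ outputs. We show by induction on $t$ that the next $t$ outputs have law $\mathrm D_p(\cdot\mid a)$.

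Let $w$ have length $t-1$. The probability of producing $w$ with all main coins successful through step $b+t$ is $\sigma_t^JR(w)$. By the induction hypothesis, the probability of producing $w$ with some failure by that step is $\mathrm D_p(w\mid a)-\sigma_t^JR(w)$. This is the sum of (4) over $y$. The probability of producing $wy$ is therefore

$$\sigma_t^JR(wy)+\big[\mathrm D_p(wy\mid a)-\sigma_t^JR(wy)\big]=\mathrm D_p(wy\mid a).$$

Items 1 and 6 complete the proof. □

**Proposition 2.** (Survival) *Fix a sequential simulator and one version of the drafting model. Let $\mathcal G$ be the $\sigma$-algebra generated by $\mathbf x,\xi_1^1,\dots,\xi_1^S$. For each $\alpha\in\mathbb A$, let $R_\alpha$ be a $\mathcal G$-measurable choice from a finite set of affordable laws, and let $F_\alpha\in\mathcal G$ satisfy $\mathbb P(F_\alpha)\ge c$. Then*

$$\mathbb P\big(\exists\,\alpha:\ F_\alpha\text{ occurs and }\theta(\alpha,R_\alpha)\text{ survives on all }S\text{ paths}\big)\ge c\,\gamma_T,$$

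*where $\gamma_T=\big[(1-Se^{-\kappa})(1-\varepsilon(\kappa))^2\big]^S\to1$.*

*Proof.* Reveal $\mathcal G$ first. Then reveal the remaining seeds of path 1 in order, followed by those of path 2, and so on. Seeds of different paths are independent, so each transition keeps its prescribed conditional law. This remains true for $\theta(\alpha,R_\alpha)$, since $R_\alpha$ is $\mathcal G$-measurable and takes finitely many values.

We impose successive requirements on $\alpha$. The first is $F_\alpha$, which has probability at least $c$. Then, on each path $s=1,\dots,S$ in turn, we require the following.

- Trials $1,\dots,s-1$ all fail. This is one stage, with conditional probability at least $1-Se^{-\kappa}$ by (3).
- Every coin of trial $s$ succeeds. These are $\ell$ stages, with conditional probabilities $g_i^s$. Afterwards $J=s$.
- Every main coin succeeds. These are $\ell+T$ stages, with conditional probabilities $u_i^s$.

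The stages end at the same times for all $\alpha$. Lemma 1 therefore applies, with $\mathcal G_0$ trivial and with the boxes

$$[0,c]\times\prod_{s=1}^S\Big([0,1-Se^{-\kappa}]\times[0,g^s]\times[0,u^s]\Big).$$

Because $\mathbb A$ is a Cartesian product, the union of these boxes is a product of unions. Its volume is at least $c\gamma_T$ by Lemma 2. □

**Lemma 3.** (Conditioned Laws) *Let Assumption 1 hold and let $d(q\|p)<r$. There are sets $V_T\subset\mathcal X^T$ with $\mathrm D_q(V_T)\to1$ such that $\mathrm D_q(\cdot\mid V)$ is affordable whenever $V\subset V_T$ and $\mathrm D_q(V)\ge e^{-\kappa/2}$.*

*Proof.* Let $V_T$ consist of the words $v$ such that

$$\mathrm D_q(v_{1:t})\le e^{\kappa/2+rt}\,\mathrm D_p(v_{1:t}\mid a)\quad\text{for all }t\le T,\ a\in\mathcal X.$$

By the ergodic theorem, $t^{-1}\log\big[\mathrm D_q(x_{1:t})/\mathrm D_p(x_{1:t}\mid a)\big]\to d(q\|p)<r$ almost surely, for each $a$. The excess of this logarithm over $rt$ is thus almost surely bounded above in $t$. Since $\kappa\to\infty$, we obtain $\mathrm D_q(V_T)\to1$.

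If $w$ is not a prefix of a member of $V$, then $\mathrm D_q(w\mid V)=0$. Otherwise $\mathrm D_q(w\mid V)\le e^{\kappa/2}\mathrm D_q(w)$, and the definition of $V_T$ gives affordability. □

## B Proofs

### B.1 Proof of Theorem 1

*Proof.* Choose $r$ with $d(q\|p)<r<1-e^{-\rho}$, and use the notation of Appendix A. Let $p_*$ be the smallest entry of $p$. Cut every word of length $T$ into blocks of a fixed length $m\ge k$, the last block possibly being shorter. A block has at most

$$N_m=|\mathcal X|^{2k}(m+1)^{|\mathcal X|^k}$$

possible signatures.

For $v\in\mathcal X^T$, let $R_v$ be the uniform law on the words whose blocks have the same signatures as those of $v$. All these words have overall signature $\phi_k(v)$. Indeed, a window of length $k$ either lies inside a block or is determined by the recorded ends of two adjacent blocks.

*Affordability.* For a block signature $\phi$, define

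$$c(\phi)=-\log\min_a\mathrm D_p(\text{the block has signature }\phi\mid a)\ \le\ m\log(1/p_*).$$

A signature determines the first letter and the pair counts of a block. Hence $\mathrm D_p(\cdot\mid a)$ is constant on each signature class, and conditioning it on the class gives the uniform law. The blocks are independent under $R_v$. If $\phi^1,\phi^2,\dots$ are the block signatures of $v$, it follows that

$$R_v(w)\le\mathrm D_p(w\mid a)\exp\Big(\sum_{i\le\lceil t/m\rceil}c(\phi^i)\Big)\quad\text{for all }w\in\mathcal X^t,\ a\in\mathcal X.\tag{5}$$

Let $\Phi^1,\Phi^2,\dots$ be the signatures of the full blocks of the infinite data sequence. We have $c(\phi)\le\log(1/p_*)-\log\mathrm D_p(\phi)$. The mean of $-\log\mathrm D_p(\Phi^1)$ is the entropy of $\Phi^1$ plus the relative entropy between its laws under $q$ and $p$. The first term is at most $\log N_m$. The second is at most the relative entropy between the laws of the whole block, which is $(m-1)d(q\|p)+O(1)$. Thus

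$$\mathbb E\,c(\Phi^1)\le m\,d(q\|p)+O(\log m).$$

Fix $m$ so large that $\mathbb E\,c(\Phi^1)<rm$ and $m^{-1}\log N_m<(\rho-\rho')/2$. The full blocks form a stationary ergodic sequence, so

$$W'=\sup_{j\ge0}\Big\{\sum_{i\le j}c(\Phi^i)-rmj\Big\}<\infty\quad\text{almost surely}.$$

By (5), $R_{\mathbf x}$ is affordable whenever $W'+m\log(1/p_*)\le\kappa$. This has probability tending to one.

*The family.* Let $A_T$ consist of the lazy models $\theta(\alpha,R_v)$ with $\alpha\in\mathbb A$ and $R_v$ affordable. There are at most $N_m^{\lceil T/m\rceil}$ laws $R_v$, so (2) gives $|A_T|\le e^{\rho ST}$ for large $T$. By Proposition 1, $A_T\subset\Theta(p)$.

These models need not store their whole history. If a completed block of $w$ has the wrong signature, then $R_v(wy)=0$ and (4) reduces to the transition matrix $p$. Otherwise, the probabilities of the completed blocks under $R_v$ and $\mathrm D_p(\cdot\mid a)$ are determined by the clock and $a$. We may therefore define the members of $A_T$ with a state that records only:

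- the clock and the status of the trials, including $J$;
- whether all main coins have succeeded;
- whether all completed blocks have the prescribed signatures;
- the letter $a$ and the last $m$ outputs.

Apart from the clock, these take a bounded number of values. Each model thus has at most $CT$ states.

*Conclusion.* Apply Proposition 2 with $F_\alpha=\{R_{\mathbf x}\text{ is affordable}\}$. Take $R_\alpha=R_{\mathbf x}$ on this event, and any fixed affordable $R_v$ otherwise. With probability at least $\mathbb P(F_\alpha)\gamma_T\to1$, some member of $A_T$ has all $S$ samples in the support of $R_{\mathbf x}$. This bound does not depend on the simulator. □

### B.2 Proof of Corollary 1

*Proof.* Equal signatures give $Q_{T,S}(\theta)=0$, which proves (i).

For (ii), let $\omega_T$ be the largest atom in the distribution of the observed letter frequency. The central limit theorem for positive finite chains has a nondegenerate limit here, so $\omega_T\to0$. The samples simulated at a fixed parameter $\vartheta$ are independent of $\mathbf x$ by Definition 1. Hence $\mathbb P(Q_{T,S}(\vartheta)=0)\le\omega_T$.

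Enumerate the countable set together with $\theta_0$ as $\vartheta_1=\theta_0,\vartheta_2,\dots$. Choose nondecreasing integers $j_T\le T$ with $j_T\to\infty$ and $j_T\omega_T\to0$. Apply Theorem 1 with some $\rho_1<\rho$ that still satisfies $d(q\|p)<1-e^{-\rho_1}$, obtaining sets $A_T$ for $T\ge T_0$. Put

$$\Theta_T=\{\vartheta_1,\dots,\vartheta_{j_T}\}\cup\bigcup_{T_0\le T'\le T}A_{T'}.$$

These sieves are nested and have at most $e^{\rho ST}$ points for large $T$. With probability tending to one, the criterion vanishes somewhere on $A_T$ and at none of the $\vartheta_j$ in the sieve. All minimizers then lie in $\Theta(p)$. □

### B.3 Proof of Theorem 2

*Proof.* Choose $r$ with $d(q\|p)<r<1-e^{-\rho}$. By Lemma 3, $R=\mathrm D_q(\cdot\mid V_T)$ is affordable for large $T$. Let $A'_T=\{\theta(\alpha,R):\alpha\in\mathbb A\}$, with drafts drawn at step 1. Proposition 1 and (2) give the required output law and cardinality.

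Let $F_\alpha$ be the event that $\mathbf x$ and the $S$ drafts of $\theta(\alpha,R)$ form a point of $B$. Given $\mathbf x$, the drafts are independent with law $R$. Therefore

$$\mathbb P(F_\alpha)\ge\mathrm D_q^{\otimes(S+1)}(B)-S\,\mathrm D_q(V_T^c).$$

Proposition 2 proves the first claim with $\epsilon_T=S\,\mathrm D_q(V_T^c)+1-\gamma_T$.

The data and the samples simulated at $\theta_0$ have joint law $\mathrm D_q^{\otimes(S+1)}$. Taking $B$ to be the set on which the criterion is at most $c$ proves the second claim. □

### B.4 Proof of Theorem 3

*Proof.* For each $\theta$, let $L_\theta\ge0$ be a function on $\mathcal X^T$ whose mean, for a sample simulated at $\theta$, is at most one. Let $M_i$ be its conditional mean given $z_1,\dots,z_i$ under that model.

Take seeds $U_i^s$ uniform on $(0,1)$. At step $i$, list the possible next states in decreasing order of the resulting value of $M_i$. Assign them consecutive subintervals of $(0,1)$, with lengths equal to their transition probabilities. Move to the state whose interval contains the seed. This defines a sequential simulator.

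On each path, $M_i=M_{i-1}f(U_i)$, where $f\ge0$ is determined by the past, is nonincreasing, and has integral one. If $M_{i-1}=0$, take $f=1$. With $F(u)=\int_0^uf$, monotonicity gives

$$uf(u)\le F(u)\le1.\tag{6}$$

Hence, for $\lambda>0$,

$$\int_0^1f(u)^{1+\lambda}u^\lambda\,du\le\int_0^1f(u)F(u)^\lambda\,du=\frac1{1+\lambda}.\tag{7}$$

Put $\Delta_\theta=\sum_s\log L_\theta(\tilde{\mathbf x}^s(\theta))$ and $\Sigma=-\sum_{s,i}\log U_i^s$. Multiplying (6) over all steps gives, for every value of the seeds,

$$\sup_{\theta\in\Theta}\Delta_\theta\le\Sigma.\tag{8}$$

Applying (7) conditionally at each step gives

$$\mathbb E\exp\big((1+\lambda)\Delta_\theta-\lambda\Sigma\big)\le(1+\lambda)^{-Sn}.$$

If $\rho<\infty$, take $1+\lambda=e^\rho$. These expectations then sum to at most one over $\Theta_T$. By Markov's inequality, for each $y>0$,

$$\mathbb P\Big(\max_{\theta\in\Theta_T}\Delta_\theta>(1-e^{-\rho})\Sigma+y\Big)\le e^{-y}.\tag{9}$$

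By Assumption 2, $\Sigma/(ST)\to1$ in probability.

Finally, $\nu$ takes at most $T^{|\mathcal X|^2}$ values. We may therefore choose

$$L_\theta(w)=\frac1{T^{|\mathcal X|^2}P_\theta(\nu(w))},$$

with $L_\theta(w)=0$ where the denominator vanishes. Such words are never simulated. This choice depends neither on the data nor on the sieves. The theorem follows from (8) when $\rho=\infty$ and from (9) otherwise. □

### B.5 Proof of Corollary 2

*Proof.* For a distribution $\nu$ on pairs, with first marginal $\nu_1$, put

$$I(\nu)=\sum_{a,a'}\nu(a,a')\log\frac{\nu(a,a')}{\nu_1(a)p(a,a')}.$$

This function is continuous and convex. At the stationary pair law $\nu_q$ of $q$, it equals $d(q\|p)$.

Let $\hat p$ be a stochastic matrix with $\nu(a,a')=\nu_1(a)\hat p(a,a')$. Every word $w$ with $\nu(w)=\nu$ satisfies

$$\mathrm D_p(w)=e^{-(T-1)I(\nu)}\,\pi_p(w_1)\prod_{t=2}^T\hat p(w_{t-1},w_t).$$

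Summing over these words gives $P_\theta(\nu)\le e^{-(T-1)I(\nu)}$ for $\theta\in\Theta(p)$. Theorem 3 and convexity now yield

$$\sup_{\theta\in\Theta_T\cap\Theta(p)}I\Big(\frac1S\sum_s\nu(\tilde{\mathbf x}^s(\theta))\Big)\le1-e^{-\rho}+o_p(1).$$

By continuity, for some $c>0$ the infimum of $I$ over the ball of radius $2c$ around $\nu_q$ exceeds $1-e^{-\rho}$. With probability tending to one, all these simulated averages lie outside that ball, while $\nu(\mathbf x)$ lies within $c$ of $\nu_q$. □

### B.6 Proof of Theorem 4

*Proof.* (i) Suppose $d(q\|p)<1$. Choose $r\in(d(q\|p),1)$ and a finite $\rho$ with $r<1-e^{-\rho}$. Call a set $V\subset V_T$ *large* if $\mathrm D_q(V)\ge e^{-\kappa/2}$. Let $A_T$ consist of the models $\theta(\alpha,\mathrm D_q(\cdot\mid V))$, with $\alpha\in\mathbb A$, $V$ large, and drafts drawn at step 1. By Lemma 3 and Proposition 1, this is a finite subset of $\Theta(p)$.

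Fix a blind simulator and an index $\alpha$. As $V$ ranges over the large sets, the drafts of these models are functions of the first seed alone. Almost surely, each draft lies in its own set $V$. Let $V^*$ be the set of words in $V_T$ that are not among these drafts.

The set $V^*$ cannot be large. If it were, the model indexed by $V^*$ would have a draft in $V^*$, contrary to the definition of $V^*$. Thus $\mathrm D_q(V^*)<e^{-\kappa/2}$ almost surely.

Let $F_\alpha$ be the event that $\mathbf x$ is one of the drafts. Since $\mathbf x$ is independent of the seed,

$$\mathbb P(F_\alpha)\ge\mathrm D_q(V_T)-e^{-\kappa/2}\to1.$$

On $F_\alpha$, let $R_\alpha=\mathrm D_q(\cdot\mid V)$ for the first $V$, in a fixed ordering, whose draft is $\mathbf x$. Otherwise take $V=V_T$. Proposition 2 gives $\mathbb P(\mathcal R(A_T))\to1$, uniformly over blind simulators.

If $d(q\|p)>1$, apply Corollary 2 with $\rho=\infty$ and $\Theta_T=\Theta(p)$, noting that reproduction makes the criterion zero.

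(ii) By the ergodic theorem, for each letter $a$,

$$-t^{-1}\log\mathrm D_p(x_{1:t}\mid a)\to H(q)+d(q\|p)\quad\text{almost surely}.\tag{10}$$

Suppose the limit is below one. Choose $r$ between the limit and one, and a finite $\rho$ with $r<1-e^{-\rho}$. By (10), the point mass at $\mathbf x$ is affordable with probability tending to one. Let $A_T$ consist of the models $\theta(\alpha,R)$ with $R$ an affordable point mass. Proposition 2, with $R_\alpha$ the point mass at $\mathbf x$ whenever it is affordable, gives $\mathbb P(\mathcal R(A_T))\to1$.

Suppose instead that the limit exceeds one. Given $\mathbf x$, use the simulator of Section B.4 with $L_\theta(w)=\mathbf 1\{w=\mathbf x\}/\mathrm D_p(\mathbf x)$ for $\theta\in\Theta(p)$, and $L_\theta=1$ otherwise. By (8), the event $\mathcal R(\Theta(p))$ implies $-S\log\mathrm D_p(\mathbf x)\le\Sigma$. After division by $ST$, the left side tends in probability to $H(q)+d(q\|p)>1$ and the right side to one. Hence $\mathbb P(\mathcal R(\Theta(p)))\to0$. □
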